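# Characterising Exchangeability On-Line

Claude

*Autonomous unpublished manuscript*

## Abstract

Vovk, Nouretdinov and Gammerman proved that a randomised confidence transducer turns exchangeable examples into independent uniform p-values. We show that on every finite example space this implication can be reversed, for an explicit transducer of their kind with deterministic scores. The converse holds in finite samples: if each of the p-values $p_{n+1},\dots,p_{n+k}$ is uniform given its predecessors, the first $n$ examples are within $Ce^{-k/C}$ of exchangeability in total variation. Nothing else is assumed about the data, and $C$ does not depend on $n$. On an infinite example space no confidence transducer admits such a bound. We also strengthen the direct implication, on arbitrary spaces, by letting the scores depend on earlier p-values. On Borel spaces this gives exactly independent p-values for order-dependent learning algorithms, and it accounts for all minimally smoothed transducers with independent uniform output.

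## Contents

1. Introduction
2. Problem
3. Rotating Transducers
4. Transducers with Feedback
5. Exchangeability Martingales

References

Appendix

## 1 Introduction

Conformal tests of exchangeability rest on Theorem 1 of Vovk, Nouretdinov and Gammerman [10], which we call the *validity theorem*: under exchangeability, a randomised confidence transducer outputs independent uniform p-values. The theorem has since been extended to on-line compression models [9] and to invariance under compact groups [6]. These extensions keep the direction of the implication, and their scores see the past only through its summary, which for exchangeability is the bag of examples.

Much less is known about the opposite direction. Hallberg Szabadváry [4, 5] exhibits drastic changes of distribution that leave the p-values independent and uniform. For fixed scores, [5] also states a converse for independent examples and announces a treatment of dependent ones. Whether scores that change over time can escape this "conformal blindness" is left as a speculation in [4]. For binary sequences, Vovk [8] shows that conformal martingales lose at most a polynomial factor against unrestricted tests. Exchangeability can also be characterised through the process of empirical distributions [2], but a tester who sees only p-values does not observe that process.

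This paper strengthens the validity theorem in two ways. First, on finite example spaces we turn it into an equivalence, with a finite-sample bound, without leaving the class of transducers defined in [10] (Theorem 1). Finiteness is necessary for such a bound (Theorem 2). Second, on all example spaces we relax its requirement that the scores ignore the order of the examples (Theorem 3).

The definitions are collected in §2. The converse and its limits are the subject of §3, and the wider class of transducers is described in §4. A consequence for martingales is drawn in §5. The theorems are proved in the Appendix.

## 2 Problem

Examples $z_1,z_2,\dots$ take values in a measurable space $\mathbf Z$ and have an arbitrary joint distribution $Q$, with a finite or infinite horizon. The random numbers $\theta_1,\theta_2,\dots$ are independent of each other and of the examples, and each has the uniform distribution $U$ on $[0,1]$.

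At trial $n$ a *randomised transducer* outputs a p-value $p_n\in[0,1]$, a measurable function of $z_1,\theta_1,\dots,z_n,\theta_n$. It is an *E/U transducer* if its output has distribution $U^\infty$ under every exchangeable $Q$ on $\mathbf Z^\infty$.

A *strangeness measure* is a sequence of measurable maps $A_n:\mathbf Z^n\to\mathbb R^n$ that commute with permutations of the coordinates. Its *confidence transducer* computes the scores $(\alpha_1,\dots,\alpha_n)=A_n(z_1,\dots,z_n)$ and outputs

$$p_n=\frac{\#\{i:\alpha_i>\alpha_n\}+\theta_n\,\#\{i:\alpha_i=\alpha_n\}}{n}.\tag{1}$$

The validity theorem says that confidence transducers are E/U transducers.

Call trial $t$ *fair* under $Q$ if the conditional distribution of $p_t$ given $p_1,\dots,p_{t-1}$ is $U$. Let $\Delta_n(Q)$ be the total variation distance from the distribution of $(z_1,\dots,z_n)$ to the set of exchangeable distributions on $\mathbf Z^n$. It is non-decreasing in $n$, and it vanishes for all $n$ exactly when $Q$ is exchangeable.

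We ask two questions. Can fairness of the trials force $\Delta_n(Q)$ to be small? And which transducers, besides confidence transducers, are E/U?

## 3 Rotating Transducers

Let $\mathbf Z$ have $d<\infty$ elements. Choose a sequence $\pi_1,\pi_2,\dots$ of bijections $\mathbf Z\to\{1,\dots,d\}$ that is periodic, with period $W$, and contains every such bijection. The *rotating transducer* is the confidence transducer whose scores at trial $n$ are

$$\alpha_i:=\pi_n(z_i),\qquad i=1,\dots,n.$$

One may take $W=d!$. With a longer period, any preferred ranking of the examples can be used on as large a fraction of the trials as desired, short of all.

**Theorem 1** *For every rotating transducer there is a constant $C$, depending only on $d$ and $W$, with the following property. For all $n,k\ge1$ and every distribution $Q$ on $\mathbf Z^{n+k}$ under which trials $n+1,\dots,n+k$ are fair,*

$$\Delta_n(Q)\le Ce^{-k/C}.$$

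The first $n$ trials need not be fair. Thus a window of p-values whose length does not depend on $n$ controls the whole history before it.

**Corollary 1** *For a rotating transducer and any distribution $Q$ on $\mathbf Z^\infty$, the following are equivalent:*

1. *$Q$ is exchangeable;*
2. *the p-values have distribution $U^\infty$;*
3. *there are arbitrarily long stretches of consecutive fair trials.*

**Proof** The validity theorem gives 1⇒2, and 2⇒3 is trivial. Assume 3 and fix $m$. For every $k$ there is $n\ge m$ such that trials $n+1,\dots,n+k$ are fair. Hence $\Delta_m(Q)\le\Delta_n(Q)\le Ce^{-k/C}$, and so $\Delta_m(Q)=0$. ∎

The next theorem shows that a bound on $\Delta_n$ that tends to zero with $k$, at any rate whatever, is available only on finite spaces.

**Theorem 2** *Let $\mathbf Z$ be infinite, with measurable singletons. For every confidence transducer and every finite $N\ge2$ there is a distribution $Q$ on $\mathbf Z^N$ under which all trials are fair and $\Delta_2(Q)\ge1/4$. If $\mathbf Z$ is an uncountable Borel space, this also holds for $N=\infty$.*

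**Remark** On an infinite space, Theorem 1 still applies to any finite-valued feature of the examples, such as their labels. We do not know whether some confidence transducer on a countably infinite space satisfies the purely qualitative equivalence 1⇔2.

## 4 Transducers with Feedback

A *strangeness measure with feedback* is a sequence of measurable maps $A_n:[0,1]^{n-1}\times\mathbf Z^n\to\mathbb R^n$ such that each $A_n(u,\cdot)$ commutes with permutations. Its *confidence transducer with feedback* applies (1) to

$$(\alpha_1,\dots,\alpha_n):=A_n(p_1,\dots,p_{n-1};z_1,\dots,z_n).$$

Through the earlier p-values, these scores can depend on the order of the examples.

Let $m_n:=\#\{i\le n:z_i=z_n\}$. The coefficient of $\theta_n$ in (1) is at least $m_n/n$. We therefore call a randomised transducer *minimally smoothed* if

$$p_n=\lambda_n+\theta_nm_n/n,$$

where $\lambda_n$ is any measurable function of $z_1,\theta_1,\dots,z_{n-1},\theta_{n-1},z_n$. No symmetry is required of $\lambda_n$.

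**Theorem 3**

*(a) For any $\mathbf Z$, any $N\le\infty$ and any exchangeable distribution on $\mathbf Z^N$, the output of a confidence transducer with feedback has distribution $U^N$.*

*(b) If $\mathbf Z$ is Borel, every minimally smoothed E/U transducer agrees with a confidence transducer with feedback, for every data sequence and almost all random numbers.*

*(c) If $\mathbf Z$ is Borel and $s_n:\mathbf Z^n\to\mathbb R$ are arbitrary measurable functions, there is a confidence transducer with feedback such that, for every data sequence and almost all random numbers,*

$$\#\{i:\beta_i>\beta_n\}\le np_n\le\#\{i:\beta_i\ge\beta_n\}.$$

*Here $\beta_i=s_n(w^i,z_i)$, where $w^i$ is an ordering of the other $n-1$ examples and $w^n=(z_1,\dots,z_{n-1})$ is the true one.*

In (c), $s_n$ can be the loss on the last example of a model trained sequentially on the preceding ones. Part (a) then makes the p-values exactly independent and uniform, however sensitive the training is to order. The construction recurses over sub-bags, and we do not claim that it is computationally efficient.

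**Remark** Asymmetric algorithms can already be given valid p-values at a single trial, by a random swap [1] or by running over all permutations [7, §2.2]. Permutation p-values need not be independent across trials: for real examples and $s_n=z_1$ they are the normalised ranks of $z_1$. Part (b) is an on-line counterpart of the single-trial universality of conformal prediction ([9, Proposition 2.9], [7, Theorem 3]). The proof builds on two known facts: the p-values are independent of the bag, and tie-free ranks together with the bag determine the order (see, e.g., [6]).

## 5 Exchangeability Martingales

Fix a rotating transducer and a distribution $Q$ on $\mathbf Z^\infty$. Let $\rho_t$ be the conditional density of $p_t$ given the earlier p-values under $Q$, set to 1 on histories that $Q$ excludes. Betting with these densities, as in [3, 8], gives the non-negative exchangeability martingale $M_t:=\rho_1(p_1)\cdots\rho_t(p_t)$.

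**Corollary 2** *If $\Delta_m(Q)\ge\epsilon>0$, then $\mathbb E\ln M_{n+k}>\mathbb E\ln M_n$ under $Q$ for all $n\ge m$ and all positive integers $k>C\ln(C/\epsilon)$.*

**Proof** The expected increment of $\ln M$ at trial $t$ is the expected Kullback–Leibler divergence of $\rho_t$ from $U$. It is finite because $\rho_t\le t$, and it is positive unless the trial is fair, in which case it is zero. By Theorem 1, one of the $k$ trials is not fair. ∎

So a single violation of exchangeability offers a favourable bet in every later window of a fixed length. The gain may be very small, and our value of $C$ is very large. The corollary is not a guarantee of high power.

## Appendix

A bag $c$ is identified with its multiplicities $c(x)$, and an example with the bag containing it once. Bags can thus be added and subtracted. We write $\langle w\rangle$ for the bag of a word $w$, $c!$ for $\prod_xc(x)!$, and $Q(w)$ for the probability that the data begin with $w$.

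### Proof of Theorem 1

The density of the p-values is a sum of step functions, one for each final bag. An asymmetry in $Q$ makes one of them jump, but the others might cancel the jump. We show that a jump produces further jumps at later trials (Lemma 2). During a long run of one letter, these can be cancelled only with the help of a bag containing more distinct letters (Lemma 3). Since this cannot go on indefinitely, an asymmetry is never followed by a long run. Fair trials, however, force long runs (Lemma 4).

We assume $d\ge2$ and call the elements of $\mathbf Z$ letters. The *order of trial $t$* lists them by decreasing $\pi_t$. Lay out a bag $c$ of size $t$ in cells $1,\dots,t$ in this order, and let $c[r]$ be the letter in cell $r$. The bag has a *cut* at $j\in\{1,\dots,t-1\}$ if $c[j]\ne c[j+1]$. For a word $w$, let $I_t(w)$ be the block of cells occupied by the letter $w_t$ in $\langle w_1\dots w_t\rangle$.

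Until Lemma 4, fix $N$ with $n<N\le n+k$. Given the data $w\in\mathbf Z^N$, the ranks $\lceil tp_t\rceil$ are independent and uniform on the sets $I_t(w)$, whose sizes have product $\langle w\rangle!$. With $q(w):=Q(w)/\langle w\rangle!$, the probability that the ranks are $r_1,\dots,r_N$ is therefore

$$\sum_{w\in\mathbf Z^N}q(w)\prod_{t=1}^N\mathbb I\{r_t\in I_t(w)\}.\tag{2}$$

By fairness, (2) does not depend on $r_t$ for $t>n$.

A *probe* at trial $t$ is a linear functional on functions of $r_t$ of one of two kinds: the *evaluation* $E_r$ at a cell $r$, or a *difference* $D_j:=E_{j+1}-E_j$ with $1\le j<t$. We apply probes to sets through their indicators. Note that $D_j(\{\ell+1,\dots,m\})\ne0$ exactly when $j\in\{\ell,m\}$.

Given probes $L_1,\dots,L_t$, a bag $c$ of size $t$ and a word $v\in\mathbf Z^{N-t}$, put

$$H_t(c,v):=\sum_{u:\langle u\rangle=c}q(uv)\prod_{s=1}^tL_s(I_s(u)).$$

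If $L_t=E_r$, then

$$H_t(c,v)=H_{t-1}(c-c[r],\,c[r]v).\tag{3}$$

If $L_t=D_j$, then $H_t(c,v)$ is the right-hand side of (3) at $r=j+1$ minus its value at $r=j$.

Call $c$ *dead* if $H_t(c,\cdot)\equiv0$. After the probe $D_j$, every bag without a cut at $j$ is dead. Applying all $N$ probes to (2) gives

$$\sum_eH_N(e)=0\quad\text{if some }L_t\text{ with }t>n\text{ is a difference},\tag{4}$$

where $e$ runs over the bags of size $N$ and the empty word is omitted.

**Lemma 1** *Fix $L_1,\dots,L_t$ (possibly $t=0$), a bag $e$ of size $T>t$, and $w\in\mathbf Z^{N-T}$. Suppose $H_t(c,vw)$ is not the same for all pairs $(c,v)$ with $v\in\mathbf Z^{T-t}$ and $c+\langle v\rangle=e$. Then there are $L_{t+1},\dots,L_T$, one of them a difference, for which $H_T(e,w)\ne0$.*

**Proof** Use evaluations at cells $r_{t+1},\dots,r_T$. By (3), $H_T(e,w)$ equals $H_t(c,vw)$ for one of these pairs, and every pair arises from some choice of cells. So $H_T(e,w)$ is a non-constant function of the cells. For some choice of cells it therefore changes when a single $r_s$ is increased by 1. Replace $E_{r_s}$ by $D_{r_s}$. ∎

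Fix a letter $a$. A bag $b$ of size $T$ is *marked* if $H_T(b,a^{N-T})\ne0$ for some probes $L_1,\dots,L_T$ that have a difference at a trial $t>T-d$.

**Lemma 2** *If $y,y'\in\mathbf Z^T$ have the same bag $b$ and $Q(ya^{N-T})\ne Q(y'a^{N-T})$, then $b$ is marked.*

**Proof** Lemma 1 with $t=0$ gives probes that include a difference and satisfy $H_T(b,a^{N-T})\ne0$. Among all such probes, choose ones whose last difference, $L_t=D_j$, is as late as possible. Suppose that $T_1:=t+d-1\le T$.

The later probes are evaluations. Hence (3) yields a bag $e$ of size $T_1$, a word $w$, and a pair $(c,v)$ with $c+\langle v\rangle=e$, such that

$$0\ne H_T(b,a^{N-T})=H_{T_1}(e,w)=H_t(c,vw).$$

List the elements of $e$ in the order of trial $t$. The list has $d$ windows of $t$ consecutive elements. If each window had a cut at $j$, the list would change letter at the $d$ places $j,\dots,j+d-1$, which is impossible with $d$ letters. So $e$ has a dead sub-bag of size $t$.

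By Lemma 1 we can replace $L_{t+1},\dots,L_{T_1}$ by probes that include a difference and keep $H_{T_1}(e,w)\ne0$. With the remaining evaluations unchanged, this contradicts the choice of $t$. Hence $t+d-1>T$. ∎

Put $B:=4d^2W$.

**Lemma 3** *Let $b$ be a marked bag of size $T$, where $n\le T\le N-B$ and $b(a)>2B$. Then there is a marked bag $b'\supseteq b$, of size at most $T+B$, that contains a letter absent from $b$.*

**Proof** Fix probes $L_1,\dots,L_T$ that mark $b$; we will extend them to trial $N$. For $t\ge T$ let $b_t:=b+(t-T)a$. Call a bag of size $t$ *near* if it is obtained from $b_t$ by replacing at most $B$ elements.

The *central* probe at trial $t$ is the evaluation at the $(B+1)$st cell occupied by $a$ in $b_t$. Replacing $B$ elements moves each end of the block of $a$ by at most $B$. So every near bag has $a$ in that cell.

*Step 1: a dead bag close to $b$.* Let $L_t=D_j$ be the last difference, so that $T-t\le d-1$. A bag of size $T$ that is not dead has a sub-bag of size $t$ with a cut at $j$. The order of trial $t$ then splits into an initial and a final segment such that the bag has

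- between $j$ and $j+d-1$ elements in the initial segment, and
- between $t-j$ and $t-j+d-1$ elements in the final segment.

Modify $b$ as follows. Go from the left through the letters preceding $a$. Whenever the running total of multiplicities lands in $[j,j+d-1]$, lower the current multiplicity until the total is $j-1$. This is possible because the previous total is no larger and lies outside the interval. Do the same from the right with the letters following $a$, using $t-j$ in place of $j$. Replace all removed elements by $a$.

In any split, one of the two segments omits $a$, and that segment now violates its condition. The resulting bag

$$b-f_1-\dots-f_m+ma,\qquad f_i\ne a,$$

is therefore dead. Each letter loses at most $d$ elements and $b$ is not dead, so $1\le m\le d(d-1)$.

*Step 2: a dead neighbour.* Choose trials $T<t_1<\dots<t_m\le T+mW$ such that the order of trial $t_i$ begins with $f_i,a$. Let $v^i\in\mathbf Z^{N-T}$ have the letters $f_1,\dots,f_i$ at trials $t_1,\dots,t_i$ and $a$ elsewhere. Put

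$$h_i:=H_T(b-f_1-\dots-f_i+ia,\;v^i).$$

Since $h_0\ne0=h_m$, there is $i$ with $h_{i-1}\ne h_i$. Write $f:=f_i$, and note that $b(f)\ge1$.

Use $E_1$ at trials $t_1,\dots,t_{i-1}$, the difference $D_{b(f)}$ at $t_i$, and central probes at the other trials in $(T,t_i)$. Now apply (3) backwards from $b_{t_i}$. The two cells of the difference remove $a$ and $f$ respectively. In both branches all bags are near, the central probes remove $a$, and $E_1$ at $t_l$ removes $f_l$. Hence

$$H_{t_i}(b_{t_i},a^{N-t_i})=h_{i-1}-h_i\ne0.$$

The bag $b_{t_i}+a-f$ has $a$ in both cells $b(f)$ and $b(f)+1$, so it is dead.

*Step 3: bounding the multiplicity of $a$.* Let $\tau$ be the first trial after $t_i$ whose order begins with $a,f$. Then $\tau\le T+d^2W$. Use central probes between $t_i$ and $\tau$. They keep $H_t(b_t,a^{N-t})$ non-zero and $b_t+a-f$ dead.

At trial $\tau$ use $D_j$ with $j=b_\tau(a)$. Since $b_\tau-f=b_{\tau-1}+a-f$ is dead,

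$$H_\tau(b_\tau,a^{N-\tau})=-H_{\tau-1}(b_{\tau-1},a^{N-\tau+1})\ne0.\tag{5}$$

Moreover, every bag $c$ of size $\tau$ with $c(a)>b_\tau(a)$ is dead.

*Step 4: isolation.* Divide the next $3d^2W$ trials into $3d^2$ rounds of length $W$. For each letter $x\ne a$ choose a position, the same in every round, for the *check of $x$*:

- if $b(x)>0$, take a trial whose order begins with $x,a$, and use $D_{j_x}$ with $j_x=b(x)$;
- if $b(x)=0$, take a trial whose order begins with $x,f,a$, and use $D_{j_x}$ with $j_x=b(f)$.

Let $T'\le T+B$ be the last check. Use central probes at all other trials in $(\tau,N]$.

A bag $c$ of size $\tau$ and a word $v\in\mathbf Z^{N-\tau}$ determine the later bags $c_t$ and the blocks $I_t$ for $t>\tau$. We have

$$H_N(e)=\sum_{c+\langle v\rangle=e}H_\tau(c,v)\prod_{t>\tau}L_t(I_t).$$

Say that $(c,v)$ *survives* if its term is non-zero. The pair $(b_\tau,a^{N-\tau})$ survives by (5), since all its factors $L_t(I_t)$ equal 1.

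We claim that every surviving pair has $c=b_\tau$. At each check of $x$, the bag $c_t$ has a cut at $j_x$. Let $\kappa\in\{1,\dots,d-1\}$ be the least number of leading letters whose multiplicities sum to $j_x$. Multiplicities never decrease, so $\kappa$ cannot increase from one check of $x$ to the next. It decreases strictly if $x$, the first letter of that order, is appended after the former check and no later than the latter. So $x$ is appended in at most $d-2$ of the $3d^2-1$ gaps between its checks.

Over all $x\ne a$, this affects at most $(d-1)(d-2)<d^2-1$ gap numbers. Three consecutive gap numbers are therefore unaffected. They cover two whole rounds, in which only $a$ is appended.

At the two checks of $x$ in these rounds, $I_t$ has the same left end and different right ends. Since $D_{j_x}(I_t)\ne0$ both times, $j_x$ is the number of elements preceding $a$. For $x$ present in $b$, this says $c_t(x)=b(x)$. For $x$ absent from $b$, it says $c_t(x)+c_t(f)=b(f)$, whence $c_t(x)=0$. So $c_t=b_t$ in these rounds. By Step 3, $c(a)\le b_\tau(a)$, so this is possible only if every letter appended since $\tau$ is $a$ and $c=b_\tau$. The claim is proved.

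Now let $(b_\tau,v)$ survive with $v\ne a^{N-\tau}$, and let $y$ be the first letter of $v$ other than $a$. Appending $y$ creates a near bag, so this cannot happen at a central probe. It therefore happens at the check of some $x$. Two cases are impossible:

- If $y$ follows $a$ in the order of that trial, its block lies beyond cell $j_x+1$, and the difference vanishes.
- If $y$ precedes $a$ and is present in $b$, its block is $\{1,\dots,j_x+1\}$, and the difference vanishes again.

Thus $y$ is absent from $b$. Furthermore $T'-\tau+1\le B$. By induction on $t$, every bag $c_t$ with $t>T'$ is near and every letter appended after $T'$ is $a$.

It follows that $(b_\tau,a^{N-\tau})$ is the only surviving pair that ends in $b_N$, so $H_N(b_N)\ne0$. By (4), $H_N(e)\ne0$ for some other bag $e$. Take a surviving pair that ends in $e$, and let $b'$ be its bag at trial $T'$. Then $b'$ contains $b$ and a new letter, and

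$$H_{T'}(b',a^{N-T'})=H_N(e)\ne0.$$

Since $L_{T'}$ is a difference, $b'$ is marked. ∎

Put $K:=(d+3)B$, a multiple of $W$. Let $G$ be the event that $z_{n+1}\dots z_{n+k}$ contains $K$ consecutive equal letters.

**Lemma 4** *$1-Q(G)\le Ce^{-k/C}$, where $C$ depends only on $d$ and $W$.*

**Proof** Divide $[0,1]$ into $3d$ equal bins. Concatenate all strings of $K$ bins into one pattern, of length $S:=K(3d)^K$. Consider the multiples $s$ of $S$ with $s\ge\max(n,7dS)$ and $s+S\le n+k$. There are at least $k/S-7d-2$ of them. By fairness, the events that $p_{s+1},\dots,p_{s+S}$ follow the pattern are independent, and each has probability $(3d)^{-S}$. It suffices to show that each of them implies $G$.

Let $a$ be a most frequent letter in $z_1\dots z_s$, with multiplicity $g\ge s/d$. Fix an order, and let $\ell$ be the number of these $s$ examples that precede $a$ in it. At a trial $t\in(s,s+S]$ with this order, at most $\ell+S$ cells precede the block of $a$, and the block ends at cell $\ell+g$ or later. Since $(\ell+g)/t\ge(\ell+g-S)/s$, formula (1) forces $z_t=a$ whenever

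$$\frac{\ell+S}{s}<p_t<\frac{\ell+g-S}{s}.$$

This interval has length at least $1/d-2/(7d)>2/(3d)$, so it contains a bin. Choose such a bin for every order.

Each string of the pattern starts just after a multiple of $W$. So one of the strings prescribes the chosen bin at each of its $K$ trials, and $z_t=a$ at all these trials. ∎

We can now finish the proof. Let $u,u'\in\mathbf Z^n$ have the same bag, and let $v$ be a word of length at most $k$ that ends in $a^K$ for some letter $a$. We claim that

$$Q(uv)=Q(u'v).\tag{6}$$

Otherwise, take $N:=n+|v|$ and $T:=N-dB\ge n$. The common bag $b$ of the first $T$ letters of $uv$ and $u'v$ has $b(a)\ge3B$, and it is marked by Lemma 2. Applying Lemma 3 a total of $d$ times gives a bag with more than $d$ distinct letters, which is absurd.

Decompose $G$ according to the word $v$ observed from trial $n+1$ until the first run of length $K$ is completed. By (6),

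$$\mu(u):=Q(\{z_1\dots z_n=u\}\cap G)$$

is invariant under permutations of $u$. The distribution of $(z_1,\dots,z_n)$ dominates $\mu$, and so does its average over permutations, which is exchangeable. The total mass of $\mu$ is $Q(G)$. Hence $\Delta_n(Q)\le1-Q(G)$, and Lemma 4 completes the proof. ∎

### Proof of Theorem 2

Suppose first that $A_2$ gives equal scores to two distinct examples $x,y$. Generate the data independently and uniformly from $\{x,y\}$, and if they begin with $yx$, change this beginning to $xy$. No p-value changes, so all trials are fair. The beginnings $xy$ and $yx$ now have probabilities $1/2$ and $0$, so $\Delta_2\ge1/4$.

Otherwise, choose disjoint $N$-element sets $Y_0,Y_1\subseteq\mathbf Z$, and let $Q_i$ be the uniform distribution on the orderings of $Y_i$. For $N=\infty$ and an uncountable Borel space, take instead disjoint uncountable Borel sets $Y_i$ and $Q_i:=P_i^\infty$, with $P_i$ non-atomic on $Y_i$. Under each $Q_i$ the p-values have distribution $U^N$, by Theorem 3(a). Also, $p_2<1/2$ is almost surely equivalent to $\alpha_2>\alpha_1$, where the scores are those of trial 2. So the p-values have distribution $U^N$ under

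$$Q:=\tfrac12Q_0(\,\cdot\mid\alpha_2>\alpha_1)+\tfrac12Q_1(\,\cdot\mid\alpha_2<\alpha_1)$$

as well. Under $Q$, the pair $(z_1,z_2)$ lies in

$$(Y_0^2\cap\{\alpha_2>\alpha_1\})\cup(Y_1^2\cap\{\alpha_2<\alpha_1\}).$$

This set is disjoint from its image under swapping the coordinates. Its probability is thus at most $1/2$ under any exchangeable distribution, and $\Delta_2(Q)\ge1/2$. ∎

### Proof of Theorem 3

**Part (a).** Fix $x_1,\dots,x_n$ and let $z_i=x_{\sigma(i)}$ for a uniformly random permutation $\sigma$. We show by induction on $n$ that $(p_1,\dots,p_n)$ has distribution $U^n$.

Given $\sigma(n)$, the remaining examples are in uniformly random order. So $u:=(p_1,\dots,p_{n-1})$ has distribution $U^{n-1}$ whatever the value of $\sigma(n)$. Thus $u$, $\sigma(n)$ and $\theta_n$ are independent.

Given $u$, the scores are a permutation of the fixed vector $A_n(u;x_1,\dots,x_n)$, and $\alpha_n$ is a uniformly chosen entry. A value taken by $m$ entries and exceeded by $\ell$ entries is chosen with probability $m/n$, and $p_n$ is then uniform on $[\ell/n,(\ell+m)/n]$. These intervals tile $[0,1]$, so $p_n$ is uniform given $u$.

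An exchangeable distribution is unchanged by a random permutation. Integrating over $x_1,\dots,x_n$ proves (a) for finite $N$, and the case $N=\infty$ follows from the finite-dimensional distributions.

**Decoding.** Suppose a minimally smoothed transducer has output distribution $U^n$ on a uniformly random ordering of a bag $b$ of size $n$. For a fixed ordering $w$, the random numbers can be recovered successively from the p-values by

$$\theta_t=(p_t-\lambda_t)\,t/m_t.$$

The p-values have the constant density $n!/b!$ on the set $R(w)$ where all these numbers lie in $[0,1]$. There are $n!/b!$ distinct orderings, so averaging gives $\sum_w\mathbb I_{R(w)}=1$ almost everywhere on $[0,1]^n$.

Almost every $u\in[0,1]^n$ therefore determines a unique ordering $w(b,u)$ and unique random numbers $\theta(b,u)$ that produce it. For the other $u$, use the increasing ordering (identifying $\mathbf Z$ with a Borel subset of $\mathbb R$) and zero random numbers. These maps are jointly measurable, being defined by a search through finitely many permutations. For any fixed data sequence the p-values have a density, so decoding them returns the true history almost surely.

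**Part (b).** We first check the assumption needed for decoding, by the classical completeness argument. Fix a bag $b$ of size $n$ and a Borel set $F\subseteq[0,1]^n$. Let $g_c$ be the probability that the output lies in $F$ on a random ordering of the bag $c$. Apply the E/U property to independent examples that take the distinct values $x$ in $b$ with probabilities $\xi_x$. This gives

$$\sum_c\frac{n!}{c!}\,g_c\prod_x\xi_x^{c(x)}=U^n(F)\Big(\sum_x\xi_x\Big)^n.$$

Both sides are homogeneous of degree $n$, and comparing coefficients gives $g_b=U^n(F)$.

For $x$ in $b$ and $u\in[0,1]^{n-1}$, let $\lambda(u,b,x)$ be the value of $\lambda_n$ on the history decoded from $(b-x,u)$, followed by $x$. Order $b$ at random. Then $z_n=x$ with probability $b(x)/n$, and given this event the first $n-1$ p-values have distribution $U^{n-1}$. The density of all $n$ p-values at $(u,p)$ is therefore

$$\sum_{x:\,b(x)>0}\mathbb I\{\lambda(u,b,x)\le p\le\lambda(u,b,x)+b(x)/n\}.$$

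It equals 1 almost everywhere, so for almost every $u$ these intervals tile $[0,1]$.

Define $\alpha_i:=-\lambda(u,b,z_i)$, where $b=\langle z_1\dots z_n\rangle$ and $u=(p_1,\dots,p_{n-1})$. This is a strangeness measure with feedback. By the tiling, (1) almost surely equals

$$\lambda(u,b,z_n)+\theta_nm_n/n=\lambda_n+\theta_nm_n/n.$$

Induction on $n$ shows that the two transducers agree almost surely.

**Part (c).** We define the scores trial by trial, always giving distinct examples distinct scores. The transducer built for the first $n-1$ trials is then minimally smoothed, and by (a) it can be decoded. At trial $n$, with $b$ and $u$ as above, put

$$w^i:=w(b-z_i,u),\qquad\beta_i:=s_n(w^i,z_i).$$

Let $\alpha_i$ be the number of $l\le n$ for which $(\beta_l,z_l)$ is lexicographically smaller than $(\beta_i,z_i)$. For fixed $u$, this score depends only on $b$ and $z_i$, and it separates distinct examples. It refines the ranking by the $\beta_i$, so (1) satisfies the stated inequalities. Finally, $w^n=(z_1,\dots,z_{n-1})$ almost surely, because decoding returns the true history. ∎
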